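# An Elementary Proof of the Sampling Bound for Blind Centrality Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of ordering the nodes of a hidden graph by eigenvector centrality, using only signals observed on the nodes. Roddenberry and Segarra bounded the number of signals that a spectral algorithm needs to order two nodes correctly. We give a short, self-contained proof of their theorem, with explicit constants and no loss in the order of the sample size. It invokes no matrix concentration inequality, perturbation theorem, or optimality conditions. The tools are the spectral theorem and the inequalities of Cauchy–Schwarz, Jensen, and Markov.

## I. Introduction

Many networks are accessible only through measurements on their nodes. When these measurements are filtered white noise, their covariance shares its eigenvectors with the adjacency matrix. The leading eigenvector of the sample covariance can then serve as an estimate of the eigenvector centrality, and no edges need to be recovered.

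The main theorem of Roddenberry and Segarra [1, Theorem 2] gives a sample size at which this estimate orders a given pair of nodes correctly. Its proof has four ingredients: a covariance estimation theorem resting on the matrix Bernstein inequality [3], a Davis–Kahan theorem [4], the KKT conditions of a non-convex program, and a sign-correction lemma proved by spherical geometry. This prompts the question: *Can the same sample size be obtained by a short argument from first principles?*

Two observations show that it can. First, each signal adds a rank-one term to the sample covariance. The trace of a product containing such terms splits into moments of a scalar random variable, so Jensen's inequality is enough to handle non-commutativity. Second, correcting the sign and ordering two nodes both amount to finding the sign of a linear functional, and one use of Cauchy–Schwarz settles both.

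### A. Related literature

An earlier analysis of *blind centrality ranking* [2] used entrywise perturbation bounds under an incoherence condition. He and Wai [5], [6] estimate centralities and detect central nodes when the excitation is not white. We know of no proof of [1, Theorem 2] in the literature other than the original.

The probabilistic core of that theorem is *covariance estimation* for bounded vectors, which goes back to Rudelson [7]. Later proofs use the Golden–Thompson inequality [8], [9], Lieb's concavity theorem [10], or exchangeable pairs [11]. An elementary bound on the expected norm, through a matrix Khintchine inequality, appears in [12]. The dimension is replaced by an effective rank in [13], [14]. The tail bound derived below is therefore known, and our contribution is its proof.

We borrow several ideas. Symmetrization is used as in [7], [9], and adding one sample at a time to a trace potential follows Ahlswede and Winter [8]. Our potential is that of Martinez-Taboada and Ramdas [14, Theorem 4.1], whose Bernstein-type bounds rely on Lieb's theorem. Lemma 1, which replaces that tool here, also follows from Golden–Thompson. Our direct proof of it expands trace powers, as is traditional in the moment method [15]. Inequality (5) is the variational argument of Vu and Lei [16, Section 3.2].

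### B. Contributions and outline

This paper makes two contributions:

1. We prove [1, Theorem 2] from first principles, and obtain the threshold guarantee [1, Proposition 1] from the same inequalities.
2. We make the constant in that theorem explicit, and show that its dependence on the signal bound and the confidence level cannot be removed.

Sections II and III fix the notation and the model. The proof occupies Section IV-A and Appendix A. Section V treats thresholds, and Section VI concludes. Appendix B contains the examples behind the second contribution, and is not used in the proof.

## II. Preliminaries

### A. General notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the standard basis vectors. A *random sign* is uniform on $\{-1,1\}$. For symmetric $\mathbf B$, the eigenvalues of $\cosh\mathbf B:=\sum_{p\ge0}\mathbf B^{2p}/(2p)!$ are the hyperbolic cosines of those of $\mathbf B$. In particular, $\cosh\mathbf B-\mathbf I$ is positive semidefinite.

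### B. Graphs, centrality, and graph filters

Let $\mathbf A$ be the adjacency matrix of a connected undirected graph on $n\ge2$ nodes, with spectral radius $\mu$. The *eigenvector centrality* is the unit vector $\mathbf u$ with positive entries satisfying $\mathbf A\mathbf u=\mu\mathbf u$. A *graph signal* is a vector in $\mathbb R^n$, and a *graph filter* is a polynomial $\mathcal H(\mathbf A)$.

## III. Problem Setting

### A. System model

We adopt the model of [1]. The data are $\mathbf y^{(\ell)}=\mathcal H(\mathbf A)\mathbf w^{(\ell)}$ for $\ell=1,\dots,m$, where the $\mathbf w^{(\ell)}$ are i.i.d. with mean zero and covariance $\mathbf I$.

**Assumption 1.** No coefficient of $\mathcal H$ is negative.

**Assumption 2.** Almost surely, $\|\mathbf y^{(\ell)}\|\le r$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the signal covariance $\mathbf C_y=\mathcal H(\mathbf A)^2$. Assumption 1 gives $|\mathcal H(x)|\le\mathcal H(\mu)$ for $|x|\le\mu$, so $\mathbf C_y\mathbf u=\lambda_1\mathbf u$. We take the eigengap $\delta:=\lambda_1-\lambda_2$ to be positive, since otherwise the sampling condition cannot be met. Two scale-free parameters will appear:

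$$
\kappa:=r^2/\lambda_1,\qquad d:=\operatorname{tr}(\mathbf C_y)/\lambda_1 .
$$

They satisfy $1\le d\le\min\{n,\kappa\}$.

### B. Eigenvector centrality ranking

The goal is to order the entries of $\mathbf u$ from the signals alone. An estimate $\widehat{\mathbf u}$ is *concordant* on a pair of nodes with $u_i\ne u_j$ if $(\widehat u_j-\widehat u_i)(u_j-u_i)>0$.

## IV. Simple Ranking

The algorithm under study is the following.

> **Algorithm 1** (from [1])
> 1. Form $\widehat{\mathbf C}_y^m=\frac1m\sum_{\ell=1}^m\mathbf y^{(\ell)}[\mathbf y^{(\ell)}]^\top$.
> 2. Let $\mathbf v$ be any unit leading eigenvector of $\widehat{\mathbf C}_y^m$.
> 3. Order the nodes by the entries of $\widehat{\mathbf u}=\operatorname{sgn}(\langle\mathbf 1,\mathbf v\rangle)\,\mathbf v$.

### A. Non-asymptotic performance

We now state [1, Theorem 2], with its constant $C\in\Theta(\|\mathbf C_y\|)$ written out.

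**Theorem 1.** *Let $u_i\ne u_j$ and $0<\eta<1$, and set*

$$
C=8\sqrt{\kappa\,\frac{\log(2d/\eta)}{\log(1/\eta)}}\;\|\mathbf C_y\|. \tag{1}
$$

*Algorithm 1 is concordant on $i,j$ with probability at least $1-\eta$ whenever*

$$
m>-\log(\eta)\,\frac{C^2}{\delta^2}\max\left\{\frac{2}{(u_j-u_i)^2},\ \frac1{\langle\mathbf u,\mathbf 1/\sqrt n\rangle^2}\right\}. \tag{2}
$$

*In particular, one may use $C=14\sqrt\kappa\,\|\mathbf C_y\|$ for all $\eta\le1/n$, and $C=8\sqrt{\kappa\log_2(4\kappa)}\,\|\mathbf C_y\|$ for all $\eta\le1/2$.*

*Proof.* The two particular values bound (1) from above, because $d\le\min\{n,\kappa\}$. Rescaling the signals changes neither the output nor (2), so let $r=1$. Label the nodes so that $u_j>u_i$, and put

$$
\boldsymbol\Delta:=\widehat{\mathbf C}_y^m-\mathbf C_y,\qquad
\epsilon:=\min\left\{\frac{u_j-u_i}{\sqrt2},\ \langle\mathbf u,\mathbf 1/\sqrt n\rangle\right\}\in(0,1]. \tag{3}
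$$

Condition (2) then reads

$$
2d\exp\left(-\frac{m\delta^2\epsilon^2}{64\lambda_1}\right)<\eta. \tag{4}
$$

*Step 1: The output is concordant if $\|\boldsymbol\Delta\|<\delta\epsilon/2$.* Let $\alpha=\langle\mathbf u,\mathbf v\rangle$ and $s=\sqrt{1-\alpha^2}$. We have $\mathbf v^\top\mathbf C_y\mathbf v\le\lambda_1\alpha^2+\lambda_2s^2$ and $\mathbf v^\top\widehat{\mathbf C}_y^m\mathbf v\ge\mathbf u^\top\widehat{\mathbf C}_y^m\mathbf u$. Since $\|\mathbf v-\mathbf u\|\,\|\mathbf v+\mathbf u\|=2s$,

$$
\delta s^2\le\mathbf u^\top\mathbf C_y\mathbf u-\mathbf v^\top\mathbf C_y\mathbf v
\le(\mathbf v-\mathbf u)^\top\boldsymbol\Delta(\mathbf v+\mathbf u)\le2s\|\boldsymbol\Delta\|. \tag{5}
$$

Hence $s<\epsilon$. As $\|\mathbf u-\alpha\mathbf v\|=s$, Cauchy–Schwarz gives, for every vector $\mathbf a$,

$$
\alpha\langle\mathbf a,\mathbf v\rangle\ge\langle\mathbf a,\mathbf u\rangle-s\|\mathbf a\|. \tag{6}
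$$

By (3), the right side is positive for $\mathbf a=\mathbf 1$ and for $\mathbf a=\mathbf e_j-\mathbf e_i$. So $\langle\mathbf 1,\mathbf v\rangle$ and $v_j-v_i$ are nonzero and have the same sign, which means that $\widehat u_j>\widehat u_i$.

*Step 2: One signed sample increases a potential only slightly.* Define

$$
\Psi(\mathbf B):=d+\operatorname{tr}(\cosh\mathbf B-\mathbf I)\ \ge\ \cosh\|\mathbf B\|\ \ge\ \tfrac12e^{\|\mathbf B\|}.
$$

The following lemma is proved in Appendix A.

**Lemma 1 (Rank-one update).** *Fix a symmetric $\mathbf B$, a vector $\mathbf z$ with $\|\mathbf z\|\le1$, and $t\in\mathbb R$. For a random sign $\sigma$,*

$$
\mathbb E\operatorname{tr}\cosh(\mathbf B+t\sigma\mathbf z\mathbf z^\top)\le\operatorname{tr}\cosh\mathbf B+(\cosh t-1)\,\mathbf z^\top\cosh(\mathbf B)\,\mathbf z .
$$

Now let $\mathbf z$ be distributed as a signal, independently of $\sigma$. Since $\cosh\mathbf B-\mathbf I$ is positive semidefinite,

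$$
\mathbb E\,\mathbf z^\top\cosh(\mathbf B)\,\mathbf z=\operatorname{tr}\mathbf C_y+\operatorname{tr}\big(\mathbf C_y(\cosh\mathbf B-\mathbf I)\big)\le\lambda_1\Psi(\mathbf B).
$$

For $0\le t\le1$ we have $\cosh t-1\le t^2$, so Lemma 1 yields

$$
\mathbb E\,\Psi(\mathbf B+t\sigma\mathbf z\mathbf z^\top)\le(1+\lambda_1t^2)\,\Psi(\mathbf B). \tag{7}
$$

*Step 3: The condition of Step 1 is likely.* Draw random signs $\sigma_1,\dots,\sigma_m$, independent of each other and of the data. Let $\mathbf z_\ell=\mathbf y^{(\ell)}$ if $\sigma_\ell=1$, and let $\mathbf z_\ell$ be a fresh independent signal otherwise. The $\mathbf z_\ell$ are then i.i.d. signals, independent of the signs. Given the data, $\mathbf R:=\sum_\ell\sigma_\ell\mathbf z_\ell\mathbf z_\ell^\top$ has conditional mean $m\boldsymbol\Delta/2$. Apply Jensen's inequality, and then apply (7) to each summand in turn, conditionally on the earlier ones. As $\Psi(\mathbf 0)=d$,

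$$
\mathbb E\,e^{tm\|\boldsymbol\Delta\|/2}\le\mathbb E\,e^{t\|\mathbf R\|}\le2\,\mathbb E\,\Psi(t\mathbf R)\le2d\,e^{m\lambda_1t^2}.
$$

Markov's inequality with $t=\delta\epsilon/(8\lambda_1)\le1$ gives

$$
\mathbb P\big(\|\boldsymbol\Delta\|\ge\delta\epsilon/2\big)\le2d\,e^{m\lambda_1t^2-tm\delta\epsilon/4}=2d\exp\left(-\frac{m\delta^2\epsilon^2}{64\lambda_1}\right). \tag{8}
$$

By (4), this is less than $\eta$. ∎

The event in Step 1 depends on $i,j$ only through $\epsilon$. On that event, every pair with centrality gap at least $|u_j-u_i|$ is ordered correctly.

**Remark 1 (Comparison with the original constant).** The constant in [1] also absorbs the signal bound [cf. Lemma 3 there]. It comes from [3, Corollary 5.52], which reads as follows in our notation. There is an absolute constant $c$ such that, for $t\ge1$ and $0<\gamma<1$, a sample size $m\ge c(t/\gamma)^2\kappa\log n$ ensures $\|\boldsymbol\Delta\|\le\gamma\lambda_1$ with probability at least $1-n^{-t^2}$. The argument of [1] thus proves the theorem for $\eta\le1/n$, with $C$ an absolute multiple of $\sqrt\kappa\,\|\mathbf C_y\|$.

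Theorem 1 matches this and also covers every larger $\eta$. The notation $\Theta(\|\mathbf C_y\|)$ cannot be read as an absolute multiple of $\|\mathbf C_y\|$. Appendix B shows that, at fixed $\eta$, the factor $\sqrt{\kappa\log\kappa}$ has the best possible order in $\kappa$. It also shows that $C$ cannot in general stay bounded as $\eta\to1$.

### B. Asymptotic performance

The right side of (8) is summable in $m$. By the Borel–Cantelli lemma, almost surely Algorithm 1 is concordant on all untied pairs for all sufficiently large $m$.

## V. Ranking with Confidence

A second algorithm in [1] declines to compare nodes whose estimated centralities lie within $\tau$ of each other. The threshold $\tau>0$ is called *viable* if $\widehat u_j-\widehat u_i>\tau$ implies $u_j>u_i$ for all $i,j$. The guarantee [1, Proposition 1] follows by exchanging the two vectors in (6).

**Proposition 1.** *Let $0<\eta<1$, with $C$ as in (1). The threshold $\tau$ is viable with probability at least $1-\eta$ whenever*

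$$
\frac C\delta\sqrt{\frac{-\log\eta}{m}}<\min\left\{\frac\tau{\sqrt2},\ \langle\mathbf u,\mathbf 1/\sqrt n\rangle\right\}.
$$

*Proof.* Let $\epsilon\in(0,1]$ be the right side. By (5) and (8), $s<\epsilon$ with probability at least $1-\eta$. On this event, (6) with $\mathbf a=\mathbf 1$ shows that $\widehat{\mathbf u}$ is a unit vector with $\langle\mathbf u,\widehat{\mathbf u}\rangle=|\alpha|>0$. Inequality (6) holds for any two unit vectors, so we may put $(\widehat{\mathbf u},\mathbf u)$ in place of $(\mathbf u,\mathbf v)$. For all $i\neq j$, this gives

$$
|\alpha|(u_j-u_i)\ge\widehat u_j-\widehat u_i-\sqrt2\,s>\widehat u_j-\widehat u_i-\tau .\qquad∎
$$

## VI. Discussion

We have derived the sampling bound of [1] without the general matrix theory behind its original proof. Inequality (6) replaces both the optimization program and the sign-correction lemma, and (5) replaces the Davis–Kahan theorem. The recursion (7) replaces the covariance estimation theorem and the trace inequalities on which it rests.

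We did not optimize the numerical constant in (8), and the general inequalities of [14] give a better one. A natural next step is to find an equally short proof for unbounded signals, where Lemma 1 no longer applies as stated.

## Appendix A: Proof of Lemma 1

We may assume $\mathbf z\ne\mathbf 0$. Let $(\beta_q,\mathbf b_q)$ be orthonormal eigenpairs of $\mathbf B$, and let the scalar random variable $X$ equal $\beta_q$ with probability $\langle\mathbf z,\mathbf b_q\rangle^2/\|\mathbf z\|^2$. Then $\mathbf z^\top\mathbf B^a\mathbf z=\|\mathbf z\|^2\,\mathbb EX^a$ for every integer $a\ge0$.

Multiply out $(\mathbf B+t\sigma\mathbf z\mathbf z^\top)^{2p}$. Products with an odd number of rank-one factors have mean zero. For $k+l=p$, there are $\binom{2p}{2k}$ products with $2k$ factors $\mathbf z\mathbf z^\top$ and $2l$ factors $\mathbf B$, each with coefficient $t^{2k}$. If $k\ge1$, cyclicity shows that the trace of such a product is

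$$
\prod_{h=1}^{2k}\mathbf z^\top\mathbf B^{a_h}\mathbf z
=\|\mathbf z\|^{4k}\prod_{h=1}^{2k}\mathbb EX^{a_h}
\le\|\mathbf z\|^{2}\,\mathbb EX^{2l}=\mathbf z^\top\mathbf B^{2l}\mathbf z,
$$

for some integers $a_h\ge0$ with sum $2l$. For $l\ge1$ the inequality is Jensen's, in the form $|\mathbb EX^{a}|\le(\mathbb EX^{2l})^{a/(2l)}$, and for $l=0$ it is immediate. Therefore

$$
\frac{\mathbb E\operatorname{tr}(\mathbf B+t\sigma\mathbf z\mathbf z^\top)^{2p}}{(2p)!}
\le\frac{\operatorname{tr}\mathbf B^{2p}}{(2p)!}+\sum_{\substack{k+l=p\\k\ge1,\ l\ge 0}}\frac{t^{2k}}{(2k)!}\cdot\frac{\mathbf z^\top\mathbf B^{2l}\mathbf z}{(2l)!}.
$$

Summing over $p\ge0$ proves the lemma. ∎

## Appendix B: Examples for Remark 1

*Dependence on $\kappa$.* Take a star on $n$ nodes with center $j$ and a leaf $i$, and let $\mathcal H(\mathbf A)=\mathbf I+\mathbf A/\sqrt{n-1}$. The eigenvalues of $\mathbf C_y$ are $4,1,\dots,1,0$, so $\delta=3$. In (3), $\epsilon\to1/2$ as $n\to\infty$. The eigenspace for $1$ consists of the zero-sum vectors supported on the leaves. We can thus choose an orthonormal eigenbasis $\{\mathbf b_k\}$ in which $n-3$ vectors of this eigenspace vanish at both $i$ and $j$.

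Let $\mathbf w$ be uniform on $\{\pm\sqrt n\,\mathbf b_k\}$, so that $\kappa=n$. If direction $k$ is drawn $N_k$ times, then $\widehat{\mathbf C}_y^m=\sum_k\lambda_k(nN_k/m)\,\mathbf b_k\mathbf b_k^\top$. Fix $\eta$ and suppose that $C/\|\mathbf C_y\|=o(\sqrt{\kappa\log\kappa})$. Then (2) admits a sample size with $n\le m=o(n\log n)$. In this range, the maximum load of $m$ uniform balls in $n$ bins satisfies $\max_k nN_k/m\to\infty$ in probability [17, Theorem 1]. The three remaining directions each have $\mathbb E[nN_k/m]=1$, so their eigenvalues are bounded in probability. With probability tending to one, $\mathbf v$ therefore vanishes at $i$ and $j$, and the output is not concordant.

*Dependence on $\eta$.* Take the graph on seven nodes with edges $12,13,23,14,15,56,67$, and let $\mathcal H(\mathbf A)=\mathbf I+\mathbf A$. The graph properly contains a triangle, so $\mu>2$. The eigenvector equations at nodes $4,\dots,7$ give $u_4=(\mu-2/\mu)u_6>u_6$.

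Consider the quadratic form $Q(\mathbf w)=\langle\mathbf 1,\mathbf y\rangle(y_4-y_6)$, where $\mathbf y=\mathcal H(\mathbf A)\mathbf w$. Its trace is $\mathbf 1^\top(\mathbf I+\mathbf A)^2(\mathbf e_4-\mathbf e_6)=7-8=-1$. A quadratic form attains its mean eigenvalue at some unit vector, and has the same mean eigenvalue on that vector's orthogonal complement. By induction, there is an orthonormal basis with $Q(\mathbf b_k)=-1/7$ for all $k$.

Let $\mathbf w$ be uniform on $\{\pm\sqrt7\,\mathbf b_k\}$. For $m=1$ we have $\mathbf v=\pm\mathbf y/\|\mathbf y\|$, so $\widehat u_4<\widehat u_6$ with probability one. Yet for any fixed $C$, condition (2) admits $m=1$ once $\eta$ is close enough to $1$.

## References

[1] T. M. Roddenberry and S. Segarra, "Blind inference of eigenvector centrality rankings," arXiv:2008.11330, 2020.

[2] T. M. Roddenberry and S. Segarra, "Blind inference of centrality rankings from graph signals," arXiv:1910.10846, 2019.

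[3] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[4] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.

[5] Y. He and H.-T. Wai, "Estimating centrality blindly from low-pass filtered graph signals," arXiv:1910.13137, 2019.

[6] Y. He and H.-T. Wai, "Detecting central nodes from low-rank excited graph signals via structured factor analysis," arXiv:2109.13573, 2021.

[7] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[8] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.*, vol. 15, 2010.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

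[11] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Ann. Probab.*, vol. 42, 2014.

[12] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," arXiv:1506.04711, 2015.

[13] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.*, vol. 127, 2017.

[14] D. Martinez-Taboada and A. Ramdas, "Intrinsic dimension concentration inequalities for self-adjoint operators," arXiv:2602.13465, 2026.

[15] A. Buchholz, "Operator Khintchine inequality in non-commutative probability," *Math. Ann.*, vol. 319, 2001.

[16] V. Q. Vu and J. Lei, "Minimax rates of estimation for sparse PCA in high dimensions," arXiv:1202.0786, 2012.

[17] M. Raab and A. Steger, "'Balls into bins': A simple and tight analysis," in *Proc. RANDOM*, 1998.
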